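# Temporal Safe Beliefs and Completions Need Exponentially Nested Infinitary Rules in Every Countable Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearce's completions and the safe beliefs of Osorio, Navarro and Arrazola describe answer sets in terms of provability from negative assumptions. Cabalar et al. (2026) extended both descriptions to Temporal Equilibrium Logic, with semantic entailment in place of provability.

We determine the worst-case cost of restoring provability, measured by the number of infinitary inferences along a branch of a derivation. For finite theories of size $s$, this cost is $2^{\Theta(s)}$. The upper bound uses the two usual $\omega$-rules over any logic between a bounded-depth intuitionistic temporal logic and temporal here-and-there (THT). The lower bound holds for every calculus consisting of countably many rule instances, each sound for local consequence in THT. We construct temporal programs of size $O(n)$ which have, for each such calculus, an equilibrium model containing an atom that cannot be derived with fewer than $2^{n-2}-1$ nested infinitary inferences, even from all of Pearce's assumptions. In particular, neither description has a finitary version. The lower bound persists when finitely many $\omega$-regular future connectives are added to the language.

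## 1 Introduction

Equilibrium logic (Pearce 2006) obtains answer sets by minimising models of the logic of here-and-there. Temporal Equilibrium Logic (TEL; Aguado et al. 2013) applies this minimisation to infinite traces, with temporal here-and-there (THT) as its monotonic basis. The equilibrium models of a finite temporal theory form an $\omega$-regular language (Cabalar and Demri 2011), and their existence is EXPSPACE-complete (Bozzelli and Pearce 2015).

In the propositional case, minimisation can be exchanged for proof. A classical model of a finite theory is an answer set exactly when its atoms can be proved from the theory and suitable negative assumptions. The *completions* of Pearce (1999, 2006) assume the negation of every false formula. The *safe beliefs* of Osorio et al. (2005) assume only negated and doubly negated atoms.

Cabalar et al. (2026) carried both characterisations over to TEL. Since complete axiomatisations of intuitionistic temporal logics were not available, they used semantic entailment throughout. One may ask whether their results can be strengthened to statements about proofs. THT has a complete Hilbert system (Balbiani and Diéguez 2016), but it is not compact. For instance, $p$ belongs to the equilibrium model of $\neg\Diamond q\to p$, yet finitely many of the assumptions $\bigcirc^i\neg q$ do not yield it. This example is easily repaired: $\neg\Diamond q$ is one of Pearce's assumptions, and it also follows by one infinitary inference. It leaves open whether completions are finitary, and whether some fixed nesting of infinitary inferences always suffices.

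We answer both questions negatively and find the order of growth of the nesting. Call the largest number of infinitary inferences on a branch the *rank* of a derivation. We show that the usual $\omega$-rules justify every equilibrium model of a finite theory of size $s$ with rank $2^{O(s)}$. Our main result is that rank $2^{\Omega(s)}$ is necessary, in the worst case, in every calculus with countably many THT-sound rule instances.

The lower bound faces two difficulties. First, Pearce's assumptions supply the entire classical temporal theory of the model. We therefore hide a maze in the residues of the lengths of long intervals, so that each formula sees only a finite part of it. Second, nothing is known about the shape of the rules, and arbitrary cuts are allowed. We therefore construct a tree of countermodels to the goal in which failure of the conclusion of a rule at a node gives, with finitely many exceptions, failure of one premise at all its children.

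Several ingredients come from earlier work. The upper bound turns the ranking argument for Büchi complementation (Klarlund 1991; Kupferman and Vardi 2001) into derivations. Ranks of individual automata were studied further by Gurumurthy et al. (2003), but a large automaton rank does not exclude a shallower proof by other means. Our programs use saturation (Eiter and Gottlob 1995), which Bozzelli and Pearce (2015) applied in TEL. Infinitary temporal and modal calculi are classical (Sundholm 1977; Goldblatt 1993), and heights of derivations have been studied for particular calculi of action logic (Kuznetsov and Speranski 2020; Pshenitsyn 2023). We know of no earlier bound on the rank of derivations for TEL.

Section 2 fixes the logics and the notion of calculus. Sections 3 and 4 prove the upper and the lower bound, and Section 5 combines them. Section 6 concludes. Four auxiliary lemmas are proved in the appendix.

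## 2 Temporal Equilibrium Logic and Infinitary Calculi

### 2.1 Intermediate Temporal Logics

Formulas are built from a countably infinite set $\mathbb P$ of atoms with $\bot,\wedge,\vee,\to,\bigcirc,\mathsf U,\mathsf R$. As usual, $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$, $\Diamond\varphi:=\top\,\mathsf U\,\varphi$ and $\Box\varphi:=\bot\,\mathsf R\,\varphi$. The *size* $|\Gamma|$ of a finite theory is its number of symbols, each atom counting as one.

A *persistent model* is an intuitionistic Kripke model $(W,\preccurlyeq,V)$ with a monotone map $S:W\to W$ that is *backward confluent*: if $S(w)\preccurlyeq u$, then $u=S(v)$ for some $v\succcurlyeq w$. Implication is evaluated along $\preccurlyeq$, and the temporal connectives along $w,S(w),S^2(w),\dots$. The logic $\mathrm{ITL}^{\mathrm{BD}_k}$ consists of the formulas valid in all persistent models with no chain of more than $k$ worlds. THT is the logic of the frame $\mathbb N\times\{0,1\}$ with $(i,0)\prec(i,1)$ and $S(i,h)=(i+1,h)$.

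We use the three-valued presentation of THT models. The value $\mathfrak M_i(\varphi)$ is $2$ if $\varphi$ holds at $(i,0)$, is $1$ if it holds only at $(i,1)$, and is $0$ otherwise. A model is thus an infinite word over $\{0,1,2\}^{\mathbb P}$. Conjunction and disjunction are minimum and maximum, and $a\to b$ is $2$ if $a\le b$ and $b$ otherwise. Moreover, $\mathfrak M_i(\bigcirc\varphi)=\mathfrak M_{i+1}(\varphi)$ and
$$\mathfrak M_i(\varphi\,\mathsf U\,\psi)=\max_{j\ge i}\ \min\{\mathfrak M_i(\varphi),\dots,\mathfrak M_{j-1}(\varphi),\mathfrak M_j(\psi)\}.$$
The clause for $\mathsf R$ exchanges maximum and minimum. We write $\mathfrak M\models\varphi$ if $\mathfrak M_0(\varphi)=2$, and otherwise say that $\mathfrak M$ *refutes* $\varphi$. We write $\Phi\models_{\mathrm{THT}}\psi$ if every THT model of $\Phi$ satisfies $\psi$.

### 2.2 Two Fixpoint Characterisations

A *trace* is a THT model in which no atom ever has value $1$. We identify a trace $T$ with the set $\{\bigcirc^ip\mid T_i(p)=2\}$. The trace *of* a model $\mathfrak M$ is obtained by replacing $1$ with $2$. Note that $\mathfrak M\models\neg\varphi$ iff the trace of $\mathfrak M$ refutes $\varphi$.

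We write $\mathfrak M<T$ if $\mathfrak M\ne T$ and $T$ is the trace of $\mathfrak M$. A trace $T\models\Gamma$ is an *equilibrium model* of $\Gamma$ if no $\mathfrak M<T$ satisfies $\Gamma$. Put
$$\begin{aligned}
\mathit{Th}(T)&:=\{\varphi\mid T\models\varphi\},\\
\mathit{Neg}(T)&:=\{\neg\varphi\mid \varphi\notin \mathit{Th}(T)\},\\
\mathit{Lit}(T)&:=\{\bigcirc^i\neg\neg p\mid \bigcirc^ip\in T\}\cup\{\bigcirc^i\neg p\mid \bigcirc^ip\notin T\}.
\end{aligned}$$
Since $\bigcirc$ commutes with $\neg$ on persistent models, each member of $\mathit{Lit}(T)$ is equivalent on them to a member of $\mathit{Neg}(T)$.

**Theorem 1 (Cabalar et al. 2026, Section 5).** *Let $T\models\Gamma$ be a trace and let $X$ be an intermediate temporal logic with $\mathrm{ITL}^{\mathrm{BD}_k}\subseteq X\subseteq\mathrm{THT}$. The following are equivalent:*

1. *$T$ is an equilibrium model of $\Gamma$;*
2. *$\Gamma\cup \mathit{Neg}(T)$ entails $\mathit{Th}(T)$ in THT, that is, $\mathit{Th}(T)$ is a completion;*
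3. *$\Gamma\cup \mathit{Lit}(T)$ entails $T$ over the models of $X$, that is, $T$ is a safe belief set.*

### 2.3 Calculi and Ranks

**Definition 1 (Calculus).** A *rule* is a pair $(\Phi,\psi)$ such that $\Phi\models_{\mathrm{THT}}\psi$. It is *infinitary* if $\Phi$ is infinite, and *finitary* otherwise. A *calculus* is a countable set of rules.

Rules are thus individual inferences. Any countable family of sound schemata, each with finitely many formula or integer parameters, gives a calculus. We require neither effectiveness nor closure under substitution. A calculus may contain all finitary rules, and in particular all valid formulas as axioms. This accounts for necessitation and induction applied to theorems. A calculus sound for a larger class of models is also a calculus in our sense.

**Definition 2 (Rank).** A *derivation* from $\Delta$ in a calculus $\mathcal C$ is a well-founded tree of formulas in which every node is a leaf belonging to $\Delta$ or follows from its children by a rule of $\mathcal C$. It has *rank at most $d$* if no branch contains more than $d$ infinitary inferences. We write $\Delta\vdash^d_{\mathcal C}\varphi$ if $\varphi$ has such a derivation, and $\Delta\vdash^d_{\mathcal C}\Psi$ if every member of $\Psi$ does.

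For $\mathrm{ITL}^{\mathrm{BD}_k}\subseteq X\subseteq\mathrm{THT}$, the calculus $\mathcal C_X$ has the members of $X$ as axioms, modus ponens, and the $\omega$-rules
$$(\Box)\ \ \frac{\bigcirc^i\varphi\quad(i\ge0)}{\Box\varphi}\qquad\qquad(\Diamond)\ \ \frac{\bigcirc^i\varphi\to\psi\quad(i\ge0)}{\Diamond\varphi\to\psi}.$$

## 3 An Upper Bound for the Usual $\omega$-Rules

Fix $X$ as above, a finite theory $\Gamma$ and an equilibrium model $T$ of $\Gamma$. Let $\mathit{At}$ be the set of atoms of $\Gamma$. By minimality, all other atoms are always false in $T$. Put
$$\gamma:=\bigwedge\Gamma,\qquad \delta:=\Box\bigwedge_{p\in \mathit{At}}(p\vee\neg p),\qquad \varepsilon:=\Box\bigwedge_{p\in \mathit{At}}(\neg p\vee\neg\neg p).$$
A THT model refutes $\delta$ iff some atom of $\mathit{At}$ takes the value $1$, and then $\mathfrak M_0(\delta)=1$. The first lemma is a form of the contraction argument of Cabalar et al. (2026).

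**Lemma 1.** *If $\chi$ is a formula over $\mathit{At}$ and $\chi\to\delta\in\mathrm{THT}$, then $\varepsilon\wedge\chi\to\delta\in\mathrm{ITL}^{\mathrm{BD}_k}$.*

Next we use a three-valued version of the standard automaton construction (Vardi and Wolper 1994). Let $\mathit{Cl}$ be the set of subformulas of $\gamma$ and $\delta$. A *label* is a map $\lambda:\mathit{Cl}\to\{0,1,2\}$ that respects the tables of $\bot,\wedge,\vee,\to$. We write $\lambda\rhd\mu$ if, for the formulas in $\mathit{Cl}$,
$$\begin{aligned}
\lambda(\bigcirc\varphi)&=\mu(\varphi),\\
\lambda(\varphi\,\mathsf U\,\psi)&=\max\{\lambda(\psi),\min\{\lambda(\varphi),\mu(\varphi\,\mathsf U\,\psi)\}\},\\
\lambda(\varphi\,\mathsf R\,\psi)&=\min\{\lambda(\psi),\max\{\lambda(\varphi),\mu(\varphi\,\mathsf R\,\psi)\}\}.
\end{aligned}$$
The *fairness formulas* are $(\varphi\,\mathsf U\,\psi)\to\psi$ and $\psi\to(\varphi\,\mathsf R\,\psi)$, for the until and release formulas in $\mathit{Cl}$. A label $\lambda$ *meets* $\alpha\to\beta$ if $\lambda(\alpha)\le\lambda(\beta)$. A sequence $\lambda_0\rhd\lambda_1\rhd\cdots$ is *fair* if it meets each fairness formula infinitely often.

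**Lemma 2.** *The fair sequences are exactly the sequences $(\mathfrak M_i{\restriction}\mathit{Cl})_{i\ge0}$ for THT models $\mathfrak M$.*

**Theorem 2.** *Let $D:=3^{|\mathit{Cl}|}$, so that $D=2^{O(|\Gamma|)}$. Then*
$$\Gamma\cup \mathit{Lit}(T)\vdash^{D+1}_{\mathcal C_X}T\qquad\text{and}\qquad\Gamma\cup \mathit{Neg}(T)\vdash^{D+1}_{\mathcal C_X}\mathit{Th}(T).$$

*Proof.* Write $\vdash^d\varphi$ for $\Gamma\cup \mathit{Lit}(T)\cup\{\varepsilon\}\vdash^d_{\mathcal C_X}\varphi$. Lemma 1 and intuitionistic propositional reasoning give the following principle for formulas over $\mathit{At}$.

> $(*)$ If $\Delta$ is finite, $\vdash^d\Delta$, and no THT model of $\Delta\cup\{\chi\}$ refutes $\delta$, then $\vdash^d\chi\to\delta$.

Consider the pairs $(i,\lambda)$ such that, for all $p\in \mathit{At}$, $\lambda(p)>0$ iff $\bigcirc^ip\in T$. Draw an edge from $(i,\lambda)$ to $(i+1,\mu)$ when $\lambda\rhd\mu$. Let $G$ be the part of this graph reachable from the vertices $(0,\lambda)$ with $\lambda(\gamma)=2$ and $\lambda(\delta)=1$. Each level of $G$ has at most $D$ vertices. No infinite path in $G$ is fair, since Lemma 2 would then give a model $\mathfrak M<T$ of $\Gamma$.

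Let $\tau_0:=\bot$, $\tau_1:=\delta$ and $\tau_2:=\top$. For $v=(i,\lambda)$, put
$$\theta_v:=\bigwedge_{\varphi\in \mathit{Cl}}\big(\bigcirc^i\varphi\leftrightarrow\tau_{\lambda(\varphi)}\big).$$
A model refuting $\delta$ satisfies $\theta_v$ iff its label at time $i$ is $\lambda$.

Let $G_d$ be the set of $v\in G$ for which $\vdash^d\theta_v\to\delta$ fails. These sets decrease with $d$. Let $\Delta_{d,j}$ consist of $\Gamma$, the members of $\mathit{Lit}(T)$ concerning $\mathit{At}$ at times up to $j$, and the formulas $\theta_u\to\delta$ for $u\in G\setminus G_d$ of level at most $j$. This set is finite and $\vdash^d\Delta_{d,j}$. If a model of $\Delta_{d,j}$ refutes $\delta$, its labels at times $0,\dots,j$ form a path in $G_d$. We draw two consequences for $v=(i,\lambda)\in G_d$.

(a) *The vertex $v$ has a successor in $G_d$.* Otherwise, $(*)$ applied to $\Delta_{d,i+1}$ and $\theta_v$ gives $\vdash^d\theta_v\to\delta$.

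(b) *If some fairness formula $\varphi$ is met by no vertex reachable from $v$ inside $G_d$, including $v$, then $v\notin G_{d+1}$.* For each $j\ge0$, apply $(*)$ to $\Delta_{d,i+j}$ and $\bigcirc^{i+j}\varphi\wedge\theta_v$. This gives $\vdash^d\bigcirc^j\bigcirc^i\varphi\to(\theta_v\to\delta)$. Rule $(\Diamond)$ yields
$$\vdash^{d+1}\Diamond\bigcirc^i\varphi\to(\theta_v\to\delta).$$
By Lemma 2, $\Diamond\bigcirc^i\varphi$ is THT-valid, so $(*)$ gives $\vdash^{d+1}\theta_v\to\delta$.

Suppose that $G_d\neq\emptyset$. Some $v\in G_d$ satisfies the hypothesis of (b). Otherwise we could build a fair path by meeting the fairness formulas in turn, using (a) to advance. All descendants of $v$ inside $G_d$ satisfy the same hypothesis. By (a) and (b), $G_d\setminus G_{d+1}$ contains an infinite path.

There are at most $D$ disjoint infinite paths in $G$, so $G_D=\emptyset$. Applying $(*)$ to $\Delta_{D,0}$ and $\top$ gives $\vdash^D\delta$. One application of $(\Box)$ derives $\varepsilon$ from $\mathit{Lit}(T)$, and hence
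$$\Gamma\cup \mathit{Lit}(T)\vdash^{D+1}_{\mathcal C_X}\delta.$$
The first claim follows by the axioms $\delta\wedge\bigcirc^i\neg\neg p\to\bigcirc^ip$ for $p\in \mathit{At}$.

For the second claim, $\mathit{Lit}(T)$ is derivable from $\mathit{Neg}(T)$ with rank $0$, so we again obtain $\delta$. Let $\varphi\in \mathit{Th}(T)$. Then $\mathit{Neg}(T)$ contains $\neg\neg\varphi$, as well as $\neg\Diamond q$ for each atom $q\notin \mathit{At}$ of $\varphi$. Suppose that a world $w$ of a persistent model satisfies these formulas and $\delta$. For each $i$, all worlds $u\succcurlyeq S^i(w)$ agree on the atoms of $\varphi$, and by induction on its subformulas. Thus $w$ satisfies $\varphi$. The corresponding implication is an axiom of $\mathcal C_X$, which completes the derivation. ∎

## 4 A Lower Bound for All Countable Calculi

Fix $n\ge3$ and an odd prime $\ell$. The choice $\ell=3$ suffices until Section 4.4. Put
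$$M:=2^n-1,\qquad m:=2^{n-2}-1,\qquad\text{so that }M=4m+3.$$

### 4.1 A Program for Walks

**Definition 3 (Walk).** A *colouring* is a map $\kappa:\mathbb N\to\{0,1,2\}$. A *walk* in $\kappa$ is a sequence $0=j_0<j_1<\cdots$ such that $\kappa(j_t)\ne0$ and $j_{t+1}-j_t\in\{M,M+1\}$ for all $t$. It is *accepting* if $\kappa(j_t)=2$ infinitely often. Its *log* is the word over $A:=\{1,2\}\times\{0,1\}$ whose $t$-th letter is $(\kappa(j_t),\,j_{t+1}-j_t-M)$.

We encode colourings by one atom $b$. Let $Q_j$ be the product of the integers in $[1,j]$ not divisible by $\ell$. Let $L(j,a)$ be the least multiple of $Q_j$ that exceeds $j$ and is congruent to $a$ modulo $\ell$. Given $\kappa$, divide time into consecutive *blocks*. Block $j$ consists of $L(j,\kappa(j))$ instants without $b$, followed by one instant with $b$.

Walks are encoded by the atoms
$$Y:=\{c_0,\dots,c_{n-1},\ z_0,\dots,z_n,\ q_0,\dots,q_{\ell-1},\ f\}.$$
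A *run* is a classical assignment to $Y$ at every instant that makes $z_n$ and $q_0$ true initially and satisfies the following constraints at every instant, where $0\le i<n$ and $0\le r<\ell$:

1. $z_0$, and $z_{i+1}\leftrightarrow(z_i\wedge\neg c_i)$;
2. $\neg b\to(\bigcirc c_i\leftrightarrow c_i)$;
3. $b\wedge\neg z_n\to(\bigcirc c_i\leftrightarrow\neg(c_i\leftrightarrow z_i))$;
4. $b\wedge z_n\to\bigcirc c_i$, for $i\ge1$;
5. exactly one $q_r$ holds, $\ \neg b\wedge z_n\wedge q_r\to\bigcirc q_{(r+1)\bmod\ell}$, and $(b\vee\neg z_n)\to\bigcirc q_0$;
6. $b\wedge z_n\to q_1\vee q_2$, and $f\leftrightarrow(b\wedge z_n\wedge q_2)$.

The $c_i$ form a binary counter, and $z_i$ says that its lowest $i$ bits vanish. The counter is constant on each block. Call a block *visited* if the counter is zero there. After an unvisited block the counter is decremented. After a visited block it is set to $M-1$ or $M$, so the next visit comes $M$ or $M+1$ blocks later.

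The $q_r$ compute the colour of each visited block, and stay at $q_0$ in all other blocks. Constraint 6 forbids visits to colour $0$ and signals visits to colour $2$ by $f$. Hence runs over the encoding of $\kappa$ correspond bijectively to walks in $\kappa$. A walk is accepting iff $f$ holds infinitely often in its run.

**Definition 4 (The program $\Gamma_n$).** Take new atoms $e$ and $\bar y$ for $y\in Y$. The theory $\Gamma_n$ contains
$$z_n,\qquad q_0,\qquad\Box\Diamond f,\qquad\Box(b\vee\neg b),\qquad\Box(e\to\bigcirc e),\qquad\Box(\bigcirc e\to e)$$
and, for each $y\in Y$,
$$\Box(y\vee\bar y),\qquad\Box(y\wedge\bar y\to e),\qquad\Box(e\to y),\qquad\Box(e\to\bar y).$$
For each constraint and each falsifying assignment to the expressions $b$, $y$, $\bigcirc y$ occurring in it, $\Gamma_n$ also contains $\Box(B\to e)$. Here $B$ is the conjunction of literals describing that assignment, with $\bar y$ written for $\neg y$ and $\bigcirc\bar y$ for $\neg\bigcirc y$.

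For fixed $\ell$ there are $O(n)$ constraints of bounded size, so $|\Gamma_n|=O(n)$.

Let $T_\kappa$ be the trace in which $b$ encodes $\kappa$, the other atoms of $\Gamma_n$ are always true, and all remaining atoms are always false. For a walk $\pi$ in $\kappa$, define $\mathfrak M(\kappa,\pi)<T_\kappa$ as follows. The atom $b$ keeps its values, and $e$ always has value $1$. The pair $(y,\bar y)$ has values $(2,1)$ when the run of $\pi$ makes $y$ true, and $(1,2)$ otherwise.

**Lemma 3.** *The models $\mathfrak M<T_\kappa$ of $\Gamma_n$ are exactly the $\mathfrak M(\kappa,\pi)$ with $\pi$ accepting. The trace $T_\kappa$ is an equilibrium model of $\Gamma_n$ iff $\kappa$ has no accepting walk.*

*Proof.* Let $\mathfrak M<T_\kappa$ satisfy $\Gamma_n$. Then $b$ never has value $1$, and the value of $e$ is constant. If that value were $2$, we would have $\mathfrak M=T_\kappa$. So it is $1$, and at each instant exactly one of $y,\bar y$ has value $2$. This defines a classical assignment to $Y$.

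In any model of this form, the formulas $\Box(B\to e)$ hold iff the assignment satisfies the constraints. The formulas $z_n$, $q_0$ and $\Box\Diamond f$ express the initial and acceptance conditions, and the rest of $\Gamma_n$ holds automatically. This proves the first claim. The second follows because $T_\kappa\models\Gamma_n$. ∎

### 4.2 What a Formula Can Observe

Let $N,P\ge1$. Two infinite words are *$(N,P)$-similar* if they can be written as
$$v_0^{\alpha_0}v_1^{\alpha_1}\cdots\qquad\text{and}\qquad v_0^{\beta_0}v_1^{\beta_1}\cdots$$
with nonempty finite words $v_i$ and positive exponents, where for each $i$ either $\alpha_i=\beta_i$, or $\alpha_i,\beta_i\ge N$ and $\alpha_i\equiv\beta_i\pmod P$. A function on infinite words *admits* $(N,P)$ if it takes equal values on $(N,P)$-similar words.

We regard a formula $\varphi$ as the function $\mathfrak M\mapsto\mathfrak M_0(\varphi)$. We regard an $r$-ary connective as a function $(\{0,1,2\}^r)^\omega\to\{0,1,2\}$, applied to the values of its arguments from the current instant on.

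All our connectives admit $(2,1)$. The propositional connectives and $\bigcirc$ read at most two letters. For $\mathsf U$ and $\mathsf R$, the outer extremum is attained in the first copy of some $v_i$, and the inner extremum is unaffected by repetitions.

The next two lemmas are versions of known facts. The first expresses that temporal logic cannot count (Wolper 1983; Kučera and Strejček 2005). For the second, see Staiger (1998). An infinite word over $A$ is *rich* if every finite word over $A$ occurs in it.

**Lemma 4.** *If every connective in $\varphi$ admits a pair whose second component is prime to $\ell$, then so does $\varphi$.*

**Lemma 5.** *Let $Z\subseteq A^\omega$ be $\omega$-regular. Every rich word has a finite prefix whose rich extensions are either all in $Z$ or all outside $Z$.*

The model $\mathfrak M(\kappa,\pi)$ displays the colours of the visited blocks only. Beyond a finite prefix, a formula therefore sees just the log, and Lemma 5 applies.

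**Lemma 6 (Continuity lemma).** *Let $\varphi$ be a formula.*

1. *There is $J$ such that $T_\kappa$ and $T_{\kappa'}$ agree on $\varphi$ whenever $\kappa$ and $\kappa'$ agree below $J$.*
2. *Let $\pi$ be a walk in $\kappa$ with a rich log. There is $J$ such that $\mathfrak M(\kappa,\pi)$ and $\mathfrak M(\kappa',\pi')$ agree on $\varphi$ whenever $\pi'$ is a walk in $\kappa'$ with a rich log, and both the colours and the visited blocks below $J$ coincide.*

*Proof.* By Lemma 4, $\varphi$ admits some $(N,P)$ with $\ell\nmid P$. Put $J_0:=\max\{P,\ell N+2\}$. For $j\ge J_0$, each $L(j,a)$ is a multiple of $P$ greater than $\ell N+2$. If $\kappa$ and $\kappa'$ agree below $J_0$, then $T_\kappa$ and $T_{\kappa'}$ are $(N,P)$-similar. This proves item 1.

For item 2, consider a block $j\ge J_0$ of colour $a$ in any model $\mathfrak M(\kappa',\pi')$.

- If it is unvisited and has counter value $g$, it has the form $w_g^{L(j,a)}w'_g$. The letters $w_g,w'_g$ depend only on $g$. The exponent is at least $N$ and is divisible by $P$.
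- If it is visited, it has the form $v^{(L(j,a)-a)/\ell}v'_a$. Here $v$ is the fixed word of length $\ell$ that cycles through the $q_r$, and $v'_a$ depends only on $a$. The exponent is at least $N$ and is congruent to $-a\ell^{-1}$ modulo $P$.

Cut the model at the beginning of each visited block. In a piece beginning at a block $j\ge J_0$, the log letter determines the colour of the visited block and all counter values. It therefore determines the piece up to these exponents, and determines the exponents modulo $P$. For each $o\in A$ fix one such piece $\eta(o)$, and extend $\eta$ to infinite words by concatenation.

Choose $t$ such that the $t$-th block $j_t$ of $\pi$ is at least $J_0$. Let $u$ be the part of $\mathfrak M(\kappa,\pi)$ before that block. Suppose that $(\kappa',\pi')$ coincides with $(\kappa,\pi)$ up to and including block $j_t$, and let $\sigma'$ be the log of $\pi'$ from letter $t$ on. Then $\mathfrak M(\kappa',\pi')$ is $(N,P)$-similar to $u\,\eta(\sigma')$. Hence it satisfies $\varphi$ iff $\sigma'$ belongs to
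$$Z:=\{\sigma\in A^\omega\mid u\,\eta(\sigma)\models\varphi\}.$$
Only finitely many letters occur in these models, and satisfaction of $\varphi$ is definable in monadic second-order logic. By Büchi's theorem and closure under quotients and inverse morphisms, $Z$ is $\omega$-regular (see Thomas 1990).

Suffixes of rich words are rich. Apply Lemma 5 to the log of $\pi$ from letter $t$ on. If the resulting prefix has length $t'$, then $J:=j_{t+t'}+1$ is as required. ∎

### 4.3 Mazes and Diagonalisation

We now build colourings without accepting walks, in which a walk can imitate an accepting one up to $m$ times.

A *row* consists of a *shift* $x\in\{0,1\}$ and a *pattern*, which colours the *lanes* $0,\dots,4m$. We use four patterns.

| lane modulo 4 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\mathsf{gate}$ | 1 | 0 | 0 | 0 |
| $\mathsf{open}$ | 1 | 1 | 1 | 1 |
| $\mathsf{even}_1$ | 1 | 0 | 1 | 0 |
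| $\mathsf{even}_2$ | 1 | 0 | 2 | 0 |

An infinite sequence of rows with shifts $x_0,x_1,\dots$ determines a colouring. Put $o_0:=0$ and $o_{t+1}:=o_t+M+x_t$. For $0\le y\le4m$, block $o_t+y$ gets the colour of lane $y$ in row $t$. All other blocks get colour $0$.

Since $M=4m+3$, consecutive rows are separated by blocks of colour $0$. It follows by induction that the $t$-th block of any walk lies in row $t$. A step of length $M+h$ from lane $y$ of row $t$ leads to lane
$$y+h-x_t\tag{1}$$
of row $t+1$.

Fix a rich word $\rho=(a_0,h_0)(a_1,h_1)\cdots$ over $A$. For $r\in\mathbb N$, the *stage* $\Sigma(r)$ is the sequence of rows
$$(\mathsf{gate},0)\,(\mathsf{open},0)\ \ (\mathsf{even}_{a_0},h_0)\cdots(\mathsf{even}_{a_{r-1}},h_{r-1})\ \ (\mathsf{even}_1,0)\,(\mathsf{open},0).$$
The infinite stage $\Sigma(\infty)$ has the same first two rows, followed by $(\mathsf{even}_{a_i},h_i)$ for all $i\ge0$.

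**Lemma 7.** *For any $r_0,r_1,\ldots\in\mathbb N$, the colouring determined by $\Sigma(r_0)\Sigma(r_1)\cdots$ has no accepting walk.*

*Proof.* By (1), the lane can decrease only when $x_t=1$, and then by exactly one. In that case rows $t$ and $t+1$ both have colour $0$ in all odd lanes, so such a step is impossible. The lane is therefore nondecreasing, and eventually constant. Since gates recur, its final value is a multiple of $4$. Such a lane never has colour $2$. ∎

**Theorem 3.** *For every $n\ge3$ and every calculus $\mathcal C$, there is an equilibrium model $T$ of $\Gamma_n$ with $e\in T$ such that*
$$\Gamma_n\cup \mathit{Neg}(T)\cup \mathit{Lit}(T)\vdash^d_{\mathcal C}e\qquad\text{implies}\qquad d\ge2^{n-2}-1.$$

*Proof.* We shall choose $r_0,r_1,\dots$ and take $T:=T_\kappa$, where $\kappa$ is determined by $\Sigma(r_0)\Sigma(r_1)\cdots$. Whatever the choice, $e\in T$, and $T$ is an equilibrium model by Lemmas 3 and 7.

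*The countermodels.* Let $\kappa_K$ be the colouring determined by
$$\Sigma(r_0)\cdots\Sigma(r_{K-1})\,\Sigma(\infty).$$
Number its stages $0,\dots,K$. For $I\subseteq\mathbb N$ with $\max I=K$ and $|I|\le m$, define a walk $\pi_I$ in $\kappa_K$, starting in lane $0$.

- In a stage outside $I$, the walk keeps its lane, which is a multiple of $4$.
- In a stage in $I$, it moves up one lane on leaving each of the first two rows, and then keeps its lane. If the stage is finite, it also moves up one lane on leaving each of the last two rows.

By (1) and the table, this is a walk. It gains four lanes in each finite stage in $I$, and ends in lane $4|I|-2$. There it reads the colours $a_i$ and makes steps of length $M+h_i$. Its log thus ends with $\rho$, so the log is rich and the walk is accepting. Put $\mathfrak M_I:=\mathfrak M(\kappa_K,\pi_I)$. By Lemma 3,
$$\mathfrak M_I\models\Gamma_n\qquad\text{and}\qquad\mathfrak M_I\not\models e.\tag{2}$$

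The model $\mathfrak M_I$ depends only on $I$ and $r_0,\dots,r_{K-1}$. If $|I|<m$ and $K'>K$, then $(\kappa_K,\pi_I)$ and $(\kappa_{K'},\pi_{I\cup\{K'\}})$ coincide through the first $r_K+2$ rows of stage $K$. In particular, they coincide on all blocks below $r_K$.

*The choice of $r_K$.* We may assume that $\mathcal C$ is nonempty. Enumerate it as $(\Phi_i,\psi_i)_{i\ge0}$, allowing repetitions. Suppose that $r_0,\dots,r_{K-1}$ have been chosen. Consider the finitely many pairs $(I,i)$ such that
$$\max I=K,\qquad|I|<m,\qquad i\le K,\qquad\mathfrak M_I\not\models\psi_i.$$
For each pair, soundness provides a premise $\varphi_{I,i}\in\Phi_i$ refuted by $\mathfrak M_I$. Lemma 6(2) gives a bound $J$ for this premise and $(\kappa_K,\pi_I)$. Choose $r_K$ at least as large as all these bounds. However the later lengths are chosen, each of these pairs satisfies
$$\mathfrak M_{I\cup\{K'\}}\not\models\varphi_{I,i}\qquad\text{for all }K'>K.\tag{3}$$

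*The invariant.* Let $|I|<m$, where $I$ may now be empty. Say that $I$ *forces* $\varphi$ if $\mathfrak M_{I\cup\{K\}}\models\varphi$ for all sufficiently large $K$. We prove the following claim by induction on derivations from $\Gamma_n\cup \mathit{Neg}(T)\cup \mathit{Lit}(T)$.

> If a derivation of $\varphi$ has rank at most $d$ and $|I|+d<m$, then $I$ forces $\varphi$.

Members of $\Gamma_n$ are forced by (2).

Let $\neg\varphi\in \mathit{Neg}(T)$. The colourings $\kappa_K$ agree with $\kappa$ on initial segments whose lengths tend to infinity. By Lemma 6(1), $T_{\kappa_K}$ refutes $\varphi$ for all large $K$. Since this is the trace of $\mathfrak M_{I\cup\{K\}}$, the set $I$ forces $\neg\varphi$. This also covers $\mathit{Lit}(T)$, whose members are equivalent to members of $\mathit{Neg}(T)$.

For a finitary inference, the finitely many premises hold simultaneously in $\mathfrak M_{I\cup\{K\}}$ for all large $K$. By soundness, so does the conclusion.

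Finally, suppose that the derivation ends with an infinitary rule $(\Phi_i,\psi_i)$. Then $d\ge1$, and its immediate subderivations have rank at most $d-1$. Take any $K\ge i$ above all members of $I$, and put $I':=I\cup\{K\}$. Since $|I'|+(d-1)<m$, the induction hypothesis shows that $I'$ forces every member of $\Phi_i$. If $\mathfrak M_{I'}$ refuted $\psi_i$, then by (3) the set $I'$ would not force $\varphi_{I',i}$. Hence $\mathfrak M_{I'}\models\psi_i$ for all such $K$, and the claim is proved.

By (2), $\emptyset$ does not force $e$. So $e$ has no derivation of rank less than $m$. ∎

Taking $n=3$ and the calculus of all finitary rules gives the failure of the finitary characterisations.

**Corollary 1.** *The finite theory $\Gamma_3$ has an equilibrium model $T$ with $e\in T$ such that no finite subset of $\Gamma_3\cup \mathit{Neg}(T)\cup \mathit{Lit}(T)$ entails $e$ in THT.*

### 4.4 Additional Connectives

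One might try to avoid Theorem 3 by adding connectives that count, in the manner of Wolper (1983). This strengthens both the available cuts and Pearce's assumptions.

Call a connective $F:(\{0,1,2\}^r)^\omega\to\{0,1,2\}$ *regular* if its three fibres are $\omega$-regular and $F$ commutes with replacing $1$ by $2$. The second condition ensures that truth at the worlds $(i,1)$ still depends only on the trace.

**Corollary 2.** *Extend the language by finitely many regular connectives. For a suitable prime $\ell$, Theorem 3 remains true when the calculus and $\mathit{Neg}(T)$ are taken in the extended language.*

*Proof.* For a regular $F$, take Büchi automata for its fibres. Assign to each finite word the pairs of states that it connects, recording which pairs it can connect through an accepting state. This is a morphism into a finite monoid. Replacing the factors of an infinite word by factors with the same images preserves acceptance. There are $N_F,P_F\geq 1$ such that $x^{N_F}=x^{N_F+P_F}$ throughout the monoid, so $F$ admits $(N_F,P_F)$.

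Choose an odd prime $\ell$ that divides none of the finitely many $P_F$. Lemma 4 then applies to every extended formula. Satisfaction remains definable in monadic second-order logic, and negated formulas still depend only on the trace. The proofs of Lemma 6 and Theorem 3 use nothing else about the language. ∎

Finiteness is needed here. Given a finite $\Gamma$, let $F(\vec p)$ have value $2$ when the trace of its atoms $\vec p$ is an equilibrium model of $\Gamma$, and $0$ otherwise. This connective is regular by Cabalar and Demri (2011). For each equilibrium model $T$, the set $\mathit{Neg}(T)$ contains $\neg\neg F(\vec p)$, and $\gamma\wedge\neg\neg F(\vec p)\to\delta$ is valid. With all regular connectives available, finitary rules therefore derive $T$ from $\Gamma\cup \mathit{Neg}(T)$.

## 5 The Rank of the Two Fixpoint Characterisations

The model in Theorem 3 has to depend on the calculus. For a fixed equilibrium model $T$, one can add the countably many rules $(\Gamma\cup \mathit{Lit}(T),\varphi)$ with $\varphi\in T$. Adding them for all $T$ shows that countability cannot simply be dropped.

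The phenomenon is also invisible on ultimately periodic models. The restriction of such a model to $\mathit{At}$ is classically defined by one formula $\tau$. Then $\gamma\wedge\neg\neg\tau\to\delta$ belongs to THT, and the completion is derivable in $\mathcal C_{\mathrm{THT}}$ with rank $0$.

To state the worst case, let $\mathrm{sb}_{\mathcal C}(s)$ be the least $d$ such that $\Gamma\cup \mathit{Lit}(T)\vdash^d_{\mathcal C}T$ for all theories $\Gamma$ of size at most $s$ and all their equilibrium models $T$. If there is no such $d$, let it be $\infty$. Define $\mathrm{cp}_{\mathcal C}(s)$ in the same way from $\Gamma\cup \mathit{Neg}(T)\vdash^d_{\mathcal C}\mathit{Th}(T)$.

**Theorem 4.** *For every calculus $\mathcal C$, both $\mathrm{sb}_{\mathcal C}(s)$ and $\mathrm{cp}_{\mathcal C}(s)$ are at least $2^{\Omega(s)}$. If $\mathcal C=\mathcal C_X$ with $\mathrm{ITL}^{\mathrm{BD}_k}\subseteq X\subseteq\mathrm{THT}$, both are $2^{\Theta(s)}$. The implied constants do not depend on $\mathcal C$, $X$ or $k$.*

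*Proof.* The upper bounds are Theorem 2. For the lower bounds, take $\ell=3$ and a constant $c$ with $|\Gamma_n|\le cn$. For $s\ge3c$, apply Theorem 3 with $n=\lfloor s/c\rfloor$, noting that $e\in T\subseteq \mathit{Th}(T)$. ∎

## 6 Conclusions

We have measured how far the semantic characterisations of Cabalar et al. (2026) can be turned into proof-theoretic ones. For finite theories, the two usual $\omega$-rules suffice, with a rank exponential in the size of the theory and independent of the intuitionistic depth. No countable set of THT-sound rules improves this worst case by more than a constant factor in the exponent. In particular, a complete finitary axiomatisation of an intuitionistic temporal logic would not restore the original syntactic form of either characterisation.

Our lower bound concerns rules that preserve truth in each model. It does not cover rules that introduce fresh atoms by definition. Section 4.4 suggests studying calculi with such definitions, or with dynamic operators, as a route to finitary completions. It also remains open whether exponential rank is needed over a fixed finite set of atoms.

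## Appendix A Proofs

**Proof of Lemma 1.** Suppose that some world of a persistent model of finite depth satisfies $\varepsilon\wedge\chi$ but not $\delta$. Take a maximal such world $w$. Every $v\succ w$ then satisfies $\delta$.

Define a THT model as follows. At time $i$, give $p\in \mathit{At}$ the value $2$ if $S^i(w)$ satisfies $p$, the value $0$ if it satisfies $\neg p$, and the value $1$ otherwise. In the last case $S^i(w)$ satisfies $\neg\neg p$, by $\varepsilon$.

Call $u$ *$i$-classical* if $u\succcurlyeq S^i(w)$ and $u$ satisfies $\delta$. Such a world agrees with $(i,1)$ on $\mathit{At}$. The worlds above it are $i$-classical, and $S(u)$ is $(i+1)$-classical. By induction, it agrees with $(i,1)$ on all formulas over $\mathit{At}$. By backward confluence, every $u\succ S^i(w)$ equals $S^i(v)$ for some $v\succ w$, and so is $i$-classical.

A second induction shows that $S^i(w)$ and $(i,0)$ agree on formulas over $\mathit{At}$, for all $i$. Only implication needs attention. If $S^i(w)$ is not maximal, the worlds strictly above it all agree with $(i,1)$, so the two clauses coincide. If it is maximal, backward confluence makes every later $S^j(w)$ maximal. No atom of $\mathit{At}$ then has value $1$ from time $i$ on, and implication is classical at both worlds.

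The THT model therefore satisfies $\chi$ and refutes $\delta$, contrary to the hypothesis. ∎

**Proof of Lemma 2.** The labels of a model satisfy the recurrences defining $\rhd$. Given $i$, choose $j\ge i$ at which $\psi$ attains its maximum over $[i,\infty)$. At $j$, the formulas $\varphi\,\mathsf U\,\psi$ and $\psi$ have the same value. For release, use the minimum. Hence the sequence of labels is fair.

Conversely, let $(\lambda_i)$ be fair, and let $\mathfrak M$ give the atoms of $\mathit{At}$ the values prescribed by the labels. We show $\lambda_i(\chi)=\mathfrak M_i(\chi)$ for all $i$ by induction on $\chi\in \mathit{Cl}$. Only until and release are not immediate.

Let $\chi=\varphi\,\mathsf U\,\psi$. By the induction hypothesis, the sequences $\lambda_i(\chi)$ and $\mathfrak M_i(\chi)$ satisfy the same monotone backward recurrence. Both are bounded below by $\mathfrak M_i(\psi)$, and each attains this bound infinitely often. So each is at most the other at infinitely many instants. These inequalities propagate to all earlier instants, and the sequences are equal. Release is dual. ∎

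**Proof of Lemma 4.** Atoms admit $(1,1)$. Let $\varphi=F(\varphi_1,\dots,\varphi_r)$, where $F$ admits $(N_F,P_F)$ with $\ell\nmid P_F$. By induction, taking a maximum and a product, the arguments admit a common pair $(N,P)$ with $\ell\nmid P$. We show that $\varphi$ admits $(N+PN_F,\,PP_F)$.

Take words $v_0^{\alpha_0}v_1^{\alpha_1}\cdots$ and $v_0^{\beta_0}v_1^{\beta_1}\cdots$ that are similar for this pair. Label each position by the values of $\varphi_1,\dots,\varphi_r$ there. Consider a copy of $v_i$ followed by exactly $g$ further copies in the $i$-th factor. Applying the induction hypothesis to suffixes shows that its word of labels $\mu_i(g)$ is the same in both words, and that for $g\ge N$ it depends only on $g$ modulo $P$.

If $\alpha_i=\beta_i$, the $i$-th factors thus have equal words of labels. Otherwise these words are $y\,z^{\alpha'}y'$ and $y\,z^{\beta'}y'$, where
$$y'=\mu_i(N-1)\cdots\mu_i(0),\qquad z=\mu_i(N+P-1)\cdots\mu_i(N),$$
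$\alpha'=\lfloor(\alpha_i-N)/P\rfloor$ and $\beta'=\lfloor(\beta_i-N)/P\rfloor$. The remainder $y$ is common because $\alpha_i\equiv\beta_i\pmod P$. We have $\alpha',\beta'\ge N_F$ and $\alpha'\equiv\beta'\pmod{P_F}$. The two infinite words of labels are therefore $(N_F,P_F)$-similar, and $F$ gives them the same value. ∎

**Proof of Lemma 5.** By McNaughton's theorem (see Thomas 1990), $Z$ is accepted by a complete deterministic automaton whose acceptance depends only on the set of states visited infinitely often. Call a strongly connected component *terminal* if no transition leaves it.

There is a finite word $z$ which, read from any state, enters a terminal component and visits all its states. To obtain it, treat the starting states in turn, each time extending the word built so far.

A rich word contains $z$ infinitely often. Its run therefore enters a terminal component and visits exactly the states of that component infinitely often. Any prefix after which the run is in that component has the required property. ∎
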